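\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\title{When Is Stability Free?\\ Tight Recourse Bounds for Efficient
Submodular Maximization with Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best ratio that an efficient algorithm can guarantee for monotone
submodular maximization over a matroid is $1-1/e$. Suppose that the available
elements change over time and that the algorithm sees the updates in advance.
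How many changes per update does it need to keep this ratio?

We determine the answer up to a constant factor. Consider the class of
matroids of rank $k$ in which every set of at most $g$ elements is
independent. For every sufficiently small fixed $\eps>0$, the optimal
worst-case recourse of efficient randomized $(1-1/e-\eps)$-approximations on
this class is $\Theta(k/g)$. The algorithm handles insertions and deletions
and looks only $\eps g$ updates ahead. The lower bound holds in the
value-oracle model with insertions only, full foresight, and a partition
matroid with two parts. For general matroids, recomputing from scratch is thus
optimal up to a constant factor. We also characterize the families of
partition matroids on which constant recourse suffices.

For a cardinality constraint, we give an efficient deterministic algorithm
that looks $\eps k$ updates ahead and maintains ratio $1-1/e-\eps$ under
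insertions and deletions, with recourse depending only on $\eps$.
\end{abstract}

\section{Introduction}

A solution to a changing problem should be valuable, easy to compute, and
stable. For monotone submodular maximization, the tension between the first
two goals is well understood. Under any matroid constraint, ratio $1-1/e$ is
achievable in polynomial time~\cite{NWF78,CCPV11}, and polynomially many value
queries cannot give more~\cite{NW78}. Stability is measured by
\emph{recourse}, the number of elements that enter or leave the solution after
one update. When the future is unknown, it has a further price. Even for a
cardinality constraint and insertions only, constant recourse limits
deterministic algorithms to $1/2$~\cite{DFLNZ24} and efficient randomized
algorithms to $2-\sqrt2$~\cite{FZT26}.

Balkanski et al.~\cite{B26} proposed to separate stability from uncertainty by
revealing the future to the algorithm. For a cardinality constraint,
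insertions only, and unlimited computation, they found the thresholds $3/4$
(deterministic) and $0.794\ldots$ (randomized). They asked whether efficient
algorithms with foresight can reach $1-1/e$ with constant recourse, and what
happens under other constraints. Aggarwal~\cite{A26} answered the first
question positively in their setting.

Both papers use two features of that setting: the sets of recent arrivals are
nested, and they fit into a few spare slots. Deletions remove the first
feature, and matroids remove the second. We study the question without either:
\begin{quote}
\emph{How much recourse does an efficient algorithm with foresight need in
order to match the best efficient offline algorithm?}
\end{quote}
Deletions turn out not to affect the order of the answer, while the constraint
affects it as much as it possibly could.

\subsection{The Model}

We are given a set $V$ of $n$ elements, a monotone submodular function
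$f:2^V\to\mathbb R_{\ge0}$, and a matroid on $V$ of rank $k$, accessed through
value and independence oracles. We assume $f(\varnothing)=0$, since adding a
constant only improves ratios, and write $f(A\mid S)=f(S\cup A)-f(S)$.

Call the matroid \emph{$g$-free}, for an integer $1\le g\le k$, if every set of
at most $g$ elements is independent; that is, its girth exceeds $g$. A
cardinality constraint is $k$-free, and every matroid is $1$-free once its
loops are discarded. The algorithm knows $k$ and $g$. The \emph{profile} of a
partition matroid is the list of the positive capacities of its parts. We
assume that no capacity exceeds the size of its part, so the capacities sum
to $k$.

The set of available elements starts at $X_0=\varnothing$, and update $t$
produces $X_t$ by inserting or deleting one element. The sequence is fixed in
advance. After each update the algorithm outputs an independent set
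$\ALG_t\subseteq X_t$. We write $\OPT_t$ for a most valuable independent
subset of $X_t$.

\begin{itemize}
\item \textbf{Approximation.} The algorithm has ratio $\alpha$ if
$\E[f(\ALG_t)]\ge\alpha f(\OPT_t)$ for each fixed $t$.
\item \textbf{Consistency.} It is $C$-consistent, or has recourse $C$, if
$|\ALG_t\triangle\ALG_{t-1}|\le C$ at every step of every run, where
$\ALG_0=\varnothing$.
\item \textbf{Foresight.} It has lookahead $\Lambda$ if at time $t$ it knows
the updates up to time $t+\Lambda$ and queries only elements that occur in
them. It is \emph{clairvoyant} if it knows all updates.
\item \textbf{Efficiency.} It is efficient if its time per update is
polynomial in $n$ and in the inverse accuracy $1/\eps$. Oracle answers are
rationals of polynomial length.
\end{itemize}

\subsection{Results and Techniques}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
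constraint & updates & algorithms & recourse\\
\midrule
cardinality & insertions & deterministic & $O(\eps^{-2})$~\cite{A26}\\
cardinality & insertions, deletions & randomized &
  $O(\eps^{-2})$ (Thm.~\ref{thm:rand})\\
cardinality & insertions, deletions & deterministic &
  $(2/\eps)^{O(1/\eps)}$ (Thm.~\ref{thm:det})\\
$g$-free matroids & either model & randomized &
  $\Theta(k/g)$ (Thms.~\ref{thm:hard}, \ref{thm:rand})\\
all matroids & either model & randomized &
  $\Theta(k)$ (Thms.~\ref{thm:hard}, \ref{thm:rand})\\
\bottomrule
\end{tabular}
\caption{Recourse for ratio $1-1/e-\eps$, for efficient algorithms with
foresight. In the last two rows, $\eps\le10^{-4}$ is fixed.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists the bounds. Our first result covers all matroids.

\medskip\noindent
\textbf{Main Result 1 (Tight randomized bound; see Thm.~\ref{thm:hard} \&
Thm.~\ref{thm:rand}).}
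\emph{For $g$-free matroids of rank $k$ and $\eps\in(0,1)$, an efficient
randomized algorithm with lookahead $\eps g$ has ratio $1-1/e-\eps$ and
recourse $O(\eps^{-2}k/g)$ under insertions and deletions. Every randomized
clairvoyant algorithm for this class with polynomially many value queries and
ratio $0.632<1-1/e$ has recourse $\Omega(k/g)$, even without deletions. Ratio
$0.6$ already requires recourse $\Omega(k/(g+\log k))$. The constants in the
lower bounds depend on the polynomial.}
\medskip

The lower bound uses a large part and a small part. The algorithm can refill
the small part quickly, but choosing well inside it is itself a hard problem.
Once that loss is paid, nothing is left to pay for a compromise in the large
part.

The algorithm must find one set that complements each of many future
situations, which are not nested and have unrelated optimal solutions. We run
continuous greedy in the direction that maximizes the smallest linearized value
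among them. The analysis follows a potential that moves gradually from the
value without the future elements to the value with them.

These tools also decide exactly which families of partition matroids admit
constant recourse at ratio $1-1/e-\eps$ for all $\eps$, for efficient
randomized clairvoyant algorithms. All parts must have capacity $\Omega(k)$,
except for parts of bounded total capacity (Theorem~\ref{thm:dich}).

\medskip\noindent
\textbf{Main Result 2 (Deterministic bound; see Thm.~\ref{thm:det}).}
\emph{For a cardinality constraint $k$ and $\eps\in(0,1)$, an efficient
deterministic algorithm with lookahead $\eps k$ has ratio $1-1/e-\eps$ and
recourse $(2/\eps)^{O(1/\eps)}$ under insertions and deletions.}
\medskip

The deterministic algorithms of~\cite{B26,A26} move between solutions while the
optimum is nearly flat, or while the recent arrivals suffice by themselves.
With deletions there may be no such period. We instead build a path on which
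\emph{every} set is good at \emph{every} nearby time. Solutions are divided
into layers, and the path is constructed one layer at a time, with later layers
moving faster than earlier ones.

\paragraph{Discussion.}
The obstruction for matroids comes from stability and computation together.
Take two parts of capacities $m=\lceil\log k\rceil$ and $k-m$, and fix a small
$\eps$. With foresight, ratio $1-1/e-\eps$ is possible with recourse
$O(\log k)$ in quasi-polynomial time (Proposition~\ref{prop:sum}). In
polynomial time it requires recourse $\Omega(k/\log k)$. In Main Result~2, the
limiting ratio is optimal~\cite{NW78}, and for small $\eps$ a lookahead linear
in $k$ is necessary~\cite{A26}.

\paragraph{Open Problems.}
We do not determine the best ratio of efficient clairvoyant algorithms with
constant recourse on general matroids; we show that it is at most $0.6$. Our
deterministic algorithm covers only cardinality constraints, and we do not know
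whether its recourse can be made polynomial in $1/\eps$.

\subsection{Related Work}

\paragraph{Consistent Submodular Maximization.}
The model originates in~\cite{DFLNZ24}. Addition robustness and the use of
randomly timed transitions, both of which we adapt, are due to D\"utting et
al.~\cite{DFLNSZ25}. Fu et al.~\cite{FZT26} reach $1-1/e-\eps$ without
foresight for coverage functions, under a cardinality constraint and
insertions. With deletions and no foresight, D\"utting et al.~\cite{DFLNSZ26}
obtain $1/2-\eps$ with constant recourse for a cardinality constraint, and
$1/4-\eps$ with logarithmic recourse for matroids. Buchbinder et
al.~\cite{BNW25} maintain $1-1/e-\eps$ while comparing total recourse with that
of an offline algorithm, which gives no bound for a single step.

\paragraph{Paths Between Solutions.}
From Balkanski et al.~\cite{B26} we take the plan of joining anchors by safe
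paths, and the device of forcing in elements of large marginal value.
Aggarwal~\cite[Lemma~5.2]{A26} joins two ordered solutions through an auxiliary
sequence that completes the prefixes of both. We use that idea inside a single
layer. It needs one comparison set for all the prefixes, whereas our comparison
set changes from layer to layer.

\paragraph{Several Objectives and Oracle Hardness.}
Chekuri et al.~\cite{CVZ10} run continuous greedy~\cite{CCPV11} on several
objectives by solving a linear program for each direction. Their analysis
assumes that one feasible set meets all targets, which fails here. Our lower
bound combines hidden-set instances of the kind introduced in~\cite{NW78}, and
uses the standard comparison with a symmetric oracle~\cite{V13}.

\section{The Tight Randomized Bound}
\label{sec:rand}

We begin with the impossibility result and then develop the matching algorithm.
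Omitted proofs are in Appendix~\ref{app:rand}.

\subsection{The Impossibility Result for Efficient Algorithms}

\begin{theorem}
\label{thm:hard}
For every $c\ge1$ there is an integer $m_0$ with the following property. Fix a
profile of total capacity $k$ in which some of the parts have total capacity
$m$, where $m_0\le m\le k/2$. Consider a randomized clairvoyant $C$-consistent
algorithm for insertion-only instances with this profile that makes at most
$n^c$ value queries in every run.
\begin{enumerate}
\item[(a)] If it has ratio $0.632$, then $C=\Omega(k/m)$.
\item[(b)] If it has ratio $0.6$ and $m\ge m_0\ln k$, then $C=\Omega(k/m)$.
\end{enumerate}
The implied constant is absolute.
\end{theorem}

\begin{proof}[Proof sketch]
Call the distinguished parts \emph{fast} and the others \emph{slow}. Two pools
of elements, $A_0$ and $A_1$, compete for the slow capacity, and two pools,
$B_0$ and $B_1$, compete for the fast capacity. A pool can be activated almost
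fully by a hidden set. An efficient algorithm that spends a share $y$ of the
capacity on it activates it only with probability $1-e^{-y}$. The objective
pays $2$ if $A_0$ or $B_1$ is active, $2$ if $A_1$ or $B_0$ is active, and $1$
more if $B_1$ is active.

The pool $B_1$ has $O(m)$ elements and arrives last. Before it arrives, the
pair $(A_0,B_0)$ is worth about $4$. An algorithm that gives $A_1$ a share $p$
of the slow capacity obtains at most $4(1-\cosh(p)/e)$, so ratio near $1-1/e$
forces $p$ to be near zero. Afterwards, the pair $(A_1,B_1)$ is worth about
$5$, and a small $p$ is insufficient however the fast capacity is used. This is
true even if nothing is hidden in $B_1$. With recourse $o(k/m)$, the share $p$
cannot change in time.
\end{proof}

The lower bounds of Main Result~1 follow with the profile $(m,k-m)$, where
$m=\max\{g,m_0\}$ or $m=\max\{g,\lceil m_0\ln k\rceil\}$. If $m\le k/2$, this
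matroid is $g$-free. Otherwise the claimed bound only asserts $C=\Omega(1)$.

\subsection{Overview of the Randomized Algorithm}

\begin{theorem}
\label{thm:rand}
For every $\eps\in(0,1)$ there is an efficient randomized algorithm for
$g$-free matroids of rank $k$ that handles insertions and deletions, has
lookahead at most $\eps g$, is $O(\eps^{-2}k/g)$-consistent, and has ratio
$1-1/e-\eps$.
\end{theorem}

Consider a window of $O(\eps g)$ updates. Let $Y$ be the set of elements that
they touch, and let $N$ be the set of the other available elements. At time $t$
in the window we have $X_t=N\cup(X_t\cap Y)$. We choose a \emph{core}
$Z\subseteq N$ that complements each of the sets $X_t\cap Y$
(Section~\ref{sec:list}). We then remove a small part of the core so that all
of $Y$ can be added to it (Section~\ref{sec:room}). The output consists of the
available members of this independent set. We pass from one window to the next
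at a random time.

\subsection{The List-Robust Problem}
\label{sec:list}

Let $N\subseteq V$, and let $\cR$ be a list of arbitrary subsets of $V$, called
\emph{contexts}. The benchmark for a context $R$ is
\[
P(R)=\max\{f(O\cup R): O\subseteq N\text{ independent}\}.
\]

\begin{definition}
A random independent set $Z\subseteq N$ is \emph{$\alpha$-robust for $\cR$} if
$\E[f(Z\cup R)]\ge\alpha P(R)$ for all $R\in\cR$.
\end{definition}

\begin{lemma}
\label{lem:list}
For every loopless matroid and integer $q\ge2$, a $(1-1/e-5/q)$-robust set can
be sampled in time polynomial in $n$, $q$, and $|\cR|$.
\end{lemma}

To see the idea, let $S$ be a partial solution and let $W=\max_Of(S\cup O)$,
over independent $O\subseteq N$. The maximizer does not depend on a context,
and by monotonicity it reaches value at least $W$ in every context. So one
greedy step can move all values towards $W$ at once. The target $W$ may be
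smaller than $P(R)$, but submodularity gives $P(R)\le W+f(R\mid S)$. The next
lemma shows that the second term can be recovered. In it, $\phi_\ell$ and
$\psi_\ell$ stand for the values after $\ell$ steps without and with the
context.

\begin{lemma}[Interpolation]
\label{lem:interp}
Let $L\ge1$ be an integer, let $P,\eta\ge0$, and let $\phi_0,\dots,\phi_L$ and
$\psi_0,\dots,\psi_L$ be nonnegative. Suppose that for each $\ell=1,\dots,L$
there is $W_\ell\ge P-(\psi_{\ell-1}-\phi_{\ell-1})$ with
\[
(L+1)\phi_\ell\ge L\phi_{\ell-1}+W_\ell-\eta,\qquad
(L+1)\psi_\ell\ge L\psi_{\ell-1}+W_\ell-\eta .
\]
Then $\psi_L\ge(1-1/e-1/L)P-\eta$.
\end{lemma}

\begin{proof}
Put $H_\ell=(1-\ell/L)\phi_\ell+(\ell/L)\psi_\ell$. Averaging the two
inequalities with these weights gives
\[
(L+1)H_\ell\ge LH_{\ell-1}+(\psi_{\ell-1}-\phi_{\ell-1})+W_\ell-\eta
\ge LH_{\ell-1}+P-\eta .
\]
Since $H_0\ge0$, we obtain $\psi_L=H_L\ge(1-(1+1/L)^{-L})(P-\eta)$. Finally,
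$(1+1/L)^{-L}\le(1+1/L)/e$.
\end{proof}

\subsection{Making Room in a Matroid}
\label{sec:room}

The core and the context together need not be independent. The girth is used
only to repair this.

\begin{lemma}
\label{lem:room}
In a $g$-free matroid, let $Z$ be independent, let $q\ge1$ be an integer, and
let $Y$ be disjoint from $Z$ with $|Y|\le g/q$. One can efficiently sample
$Z'\subseteq Z$ such that $Z'\cup Y$ is always independent and
$\E[f(Z'\cup R)]\ge(1-1/q)f(Z\cup R)$ for every $R\subseteq V$.
\end{lemma}

Appendix~\ref{app:schedule} combines Lemmas~\ref{lem:list} and~\ref{lem:room}
to prove Theorem~\ref{thm:rand}.

\subsection{Partition Matroids with Constant Recourse}

Since contexts are arbitrary, a component of small rank can be absorbed into
the list.

\begin{proposition}
\label{prop:sum}
Let a matroid of rank $k$ be given as the direct sum of a matroid of rank at
most $m$ and a $g$-free matroid. Under insertions and deletions, a randomized
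algorithm with lookahead $\eps g$ attains ratio $1-1/e-\eps$ with recourse
$O(m+\eps^{-2}k/g)$, in time $n^{O(m)}\mathrm{poly}(n,1/\eps)$ per update.
\end{proposition}

Together with Theorem~\ref{thm:hard}, this gives a classification.

\begin{theorem}
\label{thm:dich}
For a family $\mathcal P$ of profiles, the following are equivalent, whether or
not deletions are allowed.
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1)$, some randomized clairvoyant
polynomial-time algorithm has constant recourse and ratio $1-1/e-\eps$ on all
partition matroids with profile in $\mathcal P$.
\item[(ii)] There is a constant $K$ such that, in every profile of $\mathcal P$
with total capacity $k$, the parts of capacity less than $k/K$ have total
capacity at most $K$.
\end{enumerate}
\end{theorem}

\section{The Deterministic Bound for Cardinality Constraints}
\label{sec:det}

The randomized algorithm gives up all value during a transition. We now show
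that for a cardinality constraint the transitions can be made safe. The proofs
are in Appendix~\ref{app:det}.

\begin{theorem}
\label{thm:det}
For every $\eps\in(0,1)$ there is an efficient deterministic algorithm for a
cardinality constraint $k$ that handles insertions and deletions, has lookahead
at most $\eps k$, is $(2/\eps)^{O(1/\eps)}$-consistent, and satisfies
$f(\ALG_t)\ge(1-1/e-\eps)f(\OPT_t)$ for all $t$.
\end{theorem}

\subsection{Framework for Deterministic Algorithms: Ladders}

\paragraph{Parameters.}
Let $q=\lceil8/\eps\rceil\ge9$. If $k<(10q)^{2q}$, running the greedy
algorithm~\cite{NWF78} after every update proves the theorem. Assume from now
on that $k\ge(10q)^{2q}$, and set
\[
b=\Big\lfloor\frac{k}{21q}\Big\rfloor,\quad
r=\Big\lfloor\frac{k-21b}{q}\Big\rfloor,\quad
\kappa=qr,\quad
u=\Big\lfloor\frac b{q^2}\Big\rfloor,\quad
\gamma=1-\frac1\kappa .
\]
Here $b$ will be the length of a block of updates and $\kappa$ the size of the
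core. Since $k\ge(10q)^{18}$, we have $u\ge k/(22q^3)\ge45k^{5/6}$, and
\begin{equation}
\label{eq:params}
\kappa\ge(1-2/q)k\ge b\ge u,\qquad r\le22q^2u,\qquad u\ge10\sqrt k\ln k .
\end{equation}

\paragraph{Transition instances.}
A \emph{transition instance} consists of sets $N\subseteq U\subseteq V$, two
sets $D,D'$, a number $\tau\ge0$, and a list $\cR$ of at most $b$ contexts,
each containing $D\cup D'$. We require
\begin{equation}
\label{eq:light}
f(x\mid D),\,f(x\mid D')\le\tau\quad(x\in U),\qquad f(D),\,f(D')\le b\tau .
\end{equation}
The sets $D$ and $D'$ are the heavy elements forced in at the two ends of the
transition. They take the place of the empty context in
Section~\ref{sec:list}, so we must also move from one to the other. For
$\lambda\in[0,1]$, define
\begin{gather*}
\phi_\lambda(S)=(1-\lambda)f(S\cup D)+\lambda f(S\cup D'),\qquad
W_\lambda(S)=\max_{O\subseteq N,\ |O|\le\kappa}\phi_\lambda(S\cup O),\\
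\cH_\lambda=\{\phi_\lambda\}\cup\{S\mapsto f(S\cup R):R\in\cR\}.
\end{gather*}
Every $h\in\cH_\lambda$ is monotone and submodular, satisfies
$h\ge\phi_\lambda$, and has marginals at most $\tau$ on $U$.

\paragraph{Ladders.}
A \emph{rung} $B$ is a sequence of $r$ entries from $U\cup\{\bot\}$. Repetitions
are allowed, and $\bot$ is a blank that is ignored. Write $B[j]$ for the set of
elements among its first $j$ entries. A \emph{ladder} is a sequence of rungs
$B_1,\dots,B_q$. Put $S_0=\varnothing$ and $S_\ell=S_{\ell-1}\cup B_\ell[r]$;
the set $S_q$ is the core. Each rung should make greedy progress towards the
target determined by the rungs before it:
\begin{equation}
\label{eq:rung}
h(S_{\ell-1}\cup B_\ell[j])\ge
\gamma^jh(S_{\ell-1})+(1-\gamma^j)W_\lambda(S_{\ell-1})-\sigma
\qquad\text{for all }h\in\cH_\lambda .
\end{equation}

\begin{definition}
A ladder is a \emph{$\lambda$-anchor} if \eqref{eq:rung} holds with
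$\sigma=u\tau$ for all $\ell$ and all $0\le j\le r$. It is \emph{safe} if, for
some $\lambda$, \eqref{eq:rung} holds with $\sigma=4u\tau$ for all $\ell$ and
for $j=r$.
\end{definition}

\begin{lemma}
\label{lem:safe}
For every safe ladder and every $R\in\cR$,
\[
f(S_q\cup R)\ge\Big(1-\frac1e-\frac1q\Big)
\max_{O\subseteq N,\ |O|\le\kappa}f(O\cup R)-\frac{5b\tau}q .
\]
\end{lemma}

\subsection{Constructing and Connecting Ladders}

The target $W_\lambda$ cannot be computed efficiently, but a rung that
approaches it can.

\begin{lemma}
\label{lem:rung}
Let $\cH$ be a nonempty family of at most $k^2$ monotone submodular functions
whose marginals on a set $N$ are at most a given $\tau$. Put
$W^*=\max_{O\subseteq N,|O|\le\kappa}\min_{h\in\cH}h(O)$. In deterministic
polynomial time one can find a sequence $B$ of $r$ entries from $N\cup\{\bot\}$
with
\[
h(B[j])\ge\gamma^jh(\varnothing)+(1-\gamma^j)W^*-u\tau
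\qquad(h\in\cH,\ 0\le j\le r).
\]
\end{lemma}

Applying this lemma $q$ times produces an anchor. The main step is that any two
anchors are joined by a short safe path.

\begin{lemma}[Connection]
\label{lem:connect}
Given a transition instance, a $0$-anchor, and a $1$-anchor, one can transform
the first anchor into the second by replacing one entry at a time, so that all
intermediate ladders are safe. At most $\kappa(10q)^{2q}$ replacements are
needed, and they can be found in deterministic polynomial time.
\end{lemma}

The algorithm computes an anchor for each boundary between blocks, and follows
the connecting path during the block. Alongside the core it holds the heavy
elements and the available elements that are updated in nearby blocks.
Appendix~\ref{app:detschedule} gives the schedule.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI model. The proofs have
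not been checked by a proof assistant.

\appendix

\section{Proofs for the Tight Randomized Bound}
\label{app:rand}

\subsection{Impossibility for Efficient Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\delta=10^{-4}$ and $d_0=\lceil e^2\ln(1/\delta)/\delta\rceil$. The fast
capacity is $m$ and the slow capacity is $k-m\ge m$. Suppose that
$Cd_0m\le\delta(k-m)$. We derive a contradiction, which shows that
$C>\delta k/(2d_0m)$.

\paragraph{The instance.}
Regard each unit of capacity as a \emph{slot} belonging to its part. A pool of
multiplicity $d$ over a set of slots has $d$ elements for each slot, placed in
the part of that slot. The pools $A_0,A_1$ are over the slow slots and $B_0$ is
over the fast slots, all with multiplicity $d_0k$. The pool $B_1$ is over the
fast slots, with multiplicity $1$ in case~(a) and $d_0$ in case~(b). Thus
$n\le2d_0k^2\le k^3$ once $m_0\ge d_0$.

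Each pool $A$ has a \emph{miss function} $u_A$. In case~(a), let
$u_{B_1}(S)=1-|S\cap B_1|/m$. For every other pool $A$, with $s$ slots, form a
hidden set $O_A$ by choosing one element for each slot, uniformly and
independently. Let
\[
u_A(S)=\max\Big\{\delta,\ e^{-|S\cap(A\setminus O_A)|/s}\,
\zeta\big(|S\cap O_A|/s\big)\Big\},\qquad
\zeta(y)=\begin{cases}e^{-y}&y\le\delta,\\
e^{-\delta}(1+\delta-y)&y\ge\delta.\end{cases}
\]
On $[0,1]$ the function $\zeta$ is positive, decreasing, convex, and at most
$e^{-y}$, and $\zeta(1)\le\delta$. The objective is
\[
f=2(1-u_{A_0}u_{B_1})+2(1-u_{A_1}u_{B_0})+(1-u_{B_1}).
\]
The class of nonnegative nonincreasing supermodular functions is closed under
taking the maximum with a constant. It is also closed under products, because
in
\[
(vw)(S)-(vw)(S+x)=w(S)\big(v(S)-v(S+x)\big)+v(S+x)\big(w(S)-w(S+x)\big)
\]
all four factors are nonnegative and nonincreasing in $S$. Hence $f$ is
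monotone and submodular, with $f(\varnothing)=0$ and $f\le5$.

The pools $A_0,A_1,B_0$ arrive first, ending at time $t_0$. Then $B_1$ arrives,
ending at time $t_1\le t_0+d_0m$. The order does not depend on the hidden sets.
Put $O_{B_1}=B_1$ in case~(a). The independent sets $O_{A_0}\cup O_{B_0}$ and
$O_{A_1}\cup O_{B_1}$ show that
\begin{equation}
\label{eq:opts}
f(\OPT_{t_0})\ge4(1-\delta),\qquad f(\OPT_{t_1})\ge5(1-\delta).
\end{equation}

\paragraph{The hidden sets are not found.}
Define $\bar f$ like $f$, but use
$\bar u_A(S)=\max\{\delta,e^{-|S\cap A|/s}\}$ for each pool with a random
hidden set. This is a fixed monotone submodular function. We have
$u_A(S)=\bar u_A(S)$ unless $|S\cap A|<s\ln(1/\delta)$ and
$|S\cap O_A|>\delta s$. For a fixed $S$ satisfying the first condition,
$|S\cap O_A|$ is a sum of independent Bernoulli variables with mean
$\mu\le s\ln(1/\delta)/d$. By the Chernoff bound, the second condition has
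probability at most
\[
\Big(\frac{e\mu}{\delta s}\Big)^{\delta s}
\le\Big(\frac{d_0}{ed}\Big)^{\delta s}\le k^{-\delta m_0}.
\]
The last step uses $s\ge m_0$ when $d=d_0k$, and $s\ge m_0\ln k$ when $d=d_0$.

Fix the random bits of the algorithm and run it on $\bar f$. Let $S_0,S_1$ be
its outputs at times $t_0,t_1$. These outputs and the at most $k^{3c}$ queries
do not depend on the hidden sets. Choose $m_0$ so large that
$4(k^{3c}+2)k^{-\delta m_0}\le\delta$ for all $k\ge2m_0$. Then, with probability
at least $1-\delta$, the functions $f$ and $\bar f$ agree on all these sets,
and the run on $f$ is the same. Averaging over the hidden sets and the random
bits gives
\begin{equation}
\label{eq:coupling}
\E[f(\ALG_{t_i})]\le\E[\bar f(S_i)]+5\delta\qquad(i=0,1).
\end{equation}

\paragraph{Bounding the two values.}
Put $p=|S_0\cap A_1|/(k-m)$ and $y=|S_1\cap B_0|/m$. Feasibility gives
$|S_0\cap A_0|\le(1-p)(k-m)$, $|S_0\cap B_0|\le m$, and
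$|S_1\cap B_1|\le(1-y)m$. At most $\delta(k-m)$ slow elements are added between
$t_0$ and $t_1$, and each has marginal at most $2/(k-m)$ under $\bar f$.
Therefore $\bar f(S_0)\le4-\Delta_0$ and $\bar f(S_1)\le5-\Delta_1+2\delta$,
where
\[
\Delta_0=\frac4e\cosh p,\qquad
\Delta_1=2e^{-p-y}+(2e^{p-1}+1)\cdot
\begin{cases}y&\text{in case (a)},\\ e^{y-1}&\text{in case (b)}.\end{cases}
\]
If the algorithm has ratio $\alpha\le1$, then \eqref{eq:opts} and
\eqref{eq:coupling} imply
\begin{equation}
\label{eq:deficits}
\E[\Delta_0]\le4(1-\alpha)+9\delta,\qquad
\E[\Delta_1]\le5(1-\alpha)+12\delta .
\end{equation}

\emph{Case (a).} With $\alpha=0.632$, \eqref{eq:deficits} gives
$\E[\Delta_0]<1.473$ and $\E[\Delta_1]<1.842$. We have
$\E[\Delta_0]\ge\frac4e(1+\E[p]^2/2)$, which exceeds $1.475$ if
$\E[p]\ge0.07$. So $\E[p]<0.07$. Let $a=1+2/e<1.74$. The minimum of
$az+2e^{-z}$ over real $z$ is $a(1+\ln(2/a))>1.98$. Hence
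\[
\Delta_1\ge a(p+y)+2e^{-(p+y)}-ap>1.98-1.74p ,
\]
and $\E[\Delta_1]>1.85$, a contradiction.

\emph{Case (b).} With $\alpha=0.6$, \eqref{eq:deficits} gives
$\E[\Delta_0+\Delta_1]<3.603$. By convexity of $\cosh$,
\[
e(\Delta_0+\Delta_1)=4\cosh p+4\cosh(1-p-y)+e^y
\ge G(y):=8\cosh\frac{1-y}2+e^y .
\]
We have $G(0)>10.02$, $G'(0)=1-4\sinh(1/2)>-1.09$, and $G''\ge3$ on $[0,1]$.
Thus $G(y)>10.02-1.09^2/6>9.82$, and $\Delta_0+\Delta_1>3.61$, a contradiction.
\end{proof}

\subsection{Sampling a List-Robust Core}

We use two standard facts. A linear program over a matroid polytope with
polynomially many additional constraints and variables can be solved in
polynomial time~\cite{GLS88}. Swap rounding~\cite{CVZ10} turns a point $z$ of
that polytope into a random independent set $Z$, in polynomial time and without
value queries. For every submodular $h$, it guarantees that $\E[h(Z)]$ is at
least the expected value of $h$ on a set containing each $x$ independently with
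probability $z_x$.

\begin{proof}[Proof of Lemma~\ref{lem:list}]
If $f(N)=0$, return $\varnothing$. Otherwise let $\mu=\max_{x\in N}f(\{x\})$,
so that $0<\mu\le P(\varnothing)\le P(R)$ for all $R$. Add $\varnothing$ to
$\cR$, and put $L=qk$.

\paragraph{The algorithm.}
We choose points $v^1,\dots,v^L$ in the matroid polytope of $N$. Given these
points, let $B_\ell$ contain each $x$ independently with probability
$v^\ell_x/L$, independently for different $\ell$. Let $Z_0=\varnothing$ and
$Z_\ell=Z_{\ell-1}\cup B_\ell$. In step $\ell$, for $Q\in\cR$ and $x\in N$,
consider
\[
a_Q=\E[f(Z_{\ell-1}\cup Q)],\qquad c_{Q,x}=\E[f(x\mid Z_{\ell-1}\cup Q)].
\]
Each is the mean of a variable that ranges over an interval of length at most
$n\mu$. By Hoeffding's inequality, polynomially many samples estimate all of
them, in all steps, within $\mu/(q(n+1))$, with probability at least $1-1/q$.
Let $v^\ell$ maximize the estimate of
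\[
\min_{Q\in\cR}\big(a_Q+\langle c_Q,v\rangle\big)
\]
over the matroid polytope. Finally, apply swap rounding to
$z=\frac1L\sum_\ell v^\ell$ and return the result $Z$.

\paragraph{One step.}
Fix a run in which all estimates are accurate. The objective above is then
estimated within $\mu/q$ at every $v$. Let
$W_\ell=\max_O\E[f(Z_{\ell-1}\cup O)]$, over independent $O\subseteq N$, and
let $O^*$ attain the maximum. For every $Q$,
\[
a_Q+\langle c_Q,\mathbf 1_{O^*}\rangle\ge\E[f(Z_{\ell-1}\cup Q\cup O^*)]
\ge W_\ell .
\]
Consequently $\langle c_Q,v^\ell\rangle\ge W_\ell-a_Q-2\mu/q$. Since
$\sum_xv^\ell_x\le k$, the event $B_\ell=\{x\}$ has probability at least
$(1-1/q)v^\ell_x/L$. Also $W_\ell-a_Q\le P(\varnothing)$ by subadditivity. Hence
\begin{equation}
\label{eq:step}
(L+1)\big(\E[f(Z_\ell\cup Q)]-a_Q\big)\ge(1-1/q)\langle c_Q,v^\ell\rangle
\ge W_\ell-a_Q-3P(\varnothing)/q .
\end{equation}

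\paragraph{All steps.}
Fix $R\in\cR$, and put $\phi_\ell=\E[f(Z_\ell)]$ and
$\psi_\ell=\E[f(Z_\ell\cup R)]$. If $O$ attains $P(R)$, then
\[
P(R)\le\E[f(Z_{\ell-1}\cup O)]+\E[f(R\mid Z_{\ell-1})]
\le W_\ell+\psi_{\ell-1}-\phi_{\ell-1}.
\]
Together with \eqref{eq:step} for $Q=\varnothing$ and $Q=R$, this verifies the
hypotheses of Lemma~\ref{lem:interp} with $\eta=3P(\varnothing)/q$. So
$\psi_L\ge(1-1/e-4/q)P(R)$. The set $Z_L$ contains each $x$ independently with
probability at most $z_x$. By monotonicity and the rounding guarantee,
$\E[f(Z\cup R)]\ge\psi_L$ for this run. Inaccurate runs cost at most a further
$P(R)/q$.
\end{proof}

\subsection{Making Room}

\begin{proof}[Proof of Lemma~\ref{lem:room}]
We construct disjoint sets $C_1,\dots,C_q\subseteq Z$, each of size at most
$|Y|$, such that $(Z\setminus C_i)\cup Y$ is independent. Given
$C_1,\dots,C_{i-1}$, their union with $Y$ has at most $i|Y|\le g$ elements, so
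it is independent. Extend it to a basis of $Z\cup Y$, and let $C_i$ consist of
the elements left out. The basis has at least $|Z|$ elements, so $|C_i|\le|Y|$.

Let $Z'=Z\setminus C_i$ for a uniformly random $i$. With $h(S)=f(S\cup R)$,
submodularity and disjointness give
\[
\sum_i\big(h(Z)-h(Z\setminus C_i)\big)
\le h(Z)-h\big(Z\setminus(C_1\cup\dots\cup C_q)\big)\le h(Z).
\]
Divide by $q$.
\end{proof}

\subsection{From Robust Cores to Consistency}
\label{app:schedule}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $q=\lceil8/\eps\rceil$. If $g<2q^2$, apply Lemma~\ref{lem:list} to $N=X_t$
and $\cR=\{\varnothing\}$ after every update. The recourse is at most
$2k\le4q^2k/g$.

Otherwise let $s=\lfloor g/(2q^2)\rfloor\ge g/(4q^2)$. Divide time into blocks
of $q$ subblocks, each of $s$ updates, padding the end with empty updates. At
the start of block $i$, let $Y_i$ be the set of elements updated in blocks $i$
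and $i+1$. Then $|Y_i|\le2qs\le g/q$, and lookahead $2qs\le\eps g$ suffices. Let
$N_i$ be the set of available elements outside $Y_i$; it is the same throughout
the two blocks.

Apply Lemma~\ref{lem:list} to $N_i$, with the contexts $X_t\cap Y_i$ for all
$t$ in these blocks. Then apply Lemma~\ref{lem:room} to the resulting core and
$Y_i$, obtaining an independent set $I_i=Z'\cup Y_i$. Since
$\OPT_t\subseteq(\OPT_t\cap N_i)\cup(X_t\cap Y_i)$, for $t$ in blocks $i$ and
$i+1$ we have
\begin{equation}
\label{eq:plan}
\E[f(I_i\cap X_t)]\ge(1-1/q)(1-1/e-5/q)f(\OPT_t).
\end{equation}

The algorithm keeps an independent set $J_t\subseteq V$ and outputs
$J_t\cap X_t$. In the first block, $J_t=I_1$. In block $i\ge2$, it picks a
subblock uniformly and independently of everything else. During that subblock
it first removes $I_{i-1}\setminus I_i$ and then adds $I_i\setminus I_{i-1}$,
at most $\lceil2k/s\rceil$ elements per update. Every intermediate set is a
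subset of $I_{i-1}$ or of $I_i$, and hence is independent. The recourse is at
most $\lceil2k/s\rceil+1=O(q^2k/g)$.

A fixed time lies in the chosen subblock with probability $1/q$. Otherwise
$J_t$ is $I_{i-1}$ or $I_i$, and the choice between them is independent of both
sets. By \eqref{eq:plan}, the ratio is at least
$(1-1/q)^2(1-1/e-5/q)\ge1-1/e-\eps$.
\end{proof}

\subsection{The Classification of Partition Matroids}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Let $M_0$ be the summand of rank at most $m$. Run the preceding algorithm on
the other summand. Whenever it uses a context $R$ for a time $t$, use instead
all contexts $R\cup T$, where $T\subseteq X_t$ is independent in $M_0$. There
are at most $(n+1)^m$ such sets $T$. At time $t$, add to the output the set $T$
that gives the largest value. This costs at most $2m$ further changes. The value
is at least that obtained with the fixed set $T$ formed by the elements of
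$\OPT_t$ in $M_0$. The benchmark of the corresponding context is at least
$f(\OPT_t)$, so the analysis is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
If (ii) holds, apply Proposition~\ref{prop:sum} with $m=K$ and
$g=\lceil k/K\rceil$, taking $K$ to be a positive integer. The recourse is
$O(K\eps^{-2})$, even with deletions.

Suppose that (i) holds for insertions and that (ii) fails. Take the algorithm
for $\eps=10^{-4}$. It has ratio at least $0.632$ and makes at most $n^c$
queries for some $c$. Let $m_0$ be given by Theorem~\ref{thm:hard}. For any
$K\ge2(m_0+1)$, there is a profile in which the parts of capacity less than
$k/K$ have total capacity more than $K$. In particular, $k>K$. Collect such
parts until their total capacity $m$ first reaches $m_0$. Then $m<m_0+k/K$, so
$m/k<(m_0+1)/K\le1/2$. By Theorem~\ref{thm:hard}(a), the recourse is
$\Omega(K/(m_0+1))$. Since $K$ is arbitrary, the recourse is not constant.
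\end{proof}

\section{Proofs for the Deterministic Bound}
\label{app:det}

\subsection{The Value of a Safe Ladder}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Let $\lambda$ witness safety, and write $\psi(S)=f(S\cup R)$. Since
$R\supseteq D\cup D'$, the difference
\[
\psi(S)-\phi_\lambda(S)=(1-\lambda)f(R\mid S\cup D)+\lambda f(R\mid S\cup D')
\]
is nonincreasing in $S$. So, for $O\subseteq N$ with $|O|\le\kappa$ and any $S$,
\[
\psi(O)\le\psi(S\cup O)\le W_\lambda(S)+\psi(S)-\phi_\lambda(S).
\]
Next, for $h\in\{\phi_\lambda,\psi\}$ we have
\[
(q+1)h(S_\ell)\ge q\,h(S_{\ell-1})+W_\lambda(S_{\ell-1})-4(q+1)u\tau .
\]
If $W_\lambda(S_{\ell-1})\le h(S_{\ell-1})$, this follows from monotonicity.
Otherwise it follows from \eqref{eq:rung}, because
$1-\gamma^r\ge1-e^{-1/q}\ge1/(q+1)$. Now apply Lemma~\ref{lem:interp} with
$L=q$ and $\eta=4(q+1)u\tau\le5b\tau/q$.
\end{proof}

\subsection{Constructing One Rung}

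\begin{proof}[Proof of Lemma~\ref{lem:rung}]
We use a pessimistic estimator~\cite{R88}. Let $w=\min_hh(\varnothing)$, so that
$w\le W^*\le w+\kappa\tau$. If $\tau=0$, any sequence works. Assume $\tau>0$,
and fix a guess $W$. For a choice $x_j$ of the $j$-th entry, put
\[
y_{h,j}=\frac1\tau\Big(\frac{(W-h(B[j-1]))^+}{\kappa}-h(x_j\mid B[j-1])\Big),
\qquad z_{h,j}=\frac{\gamma^{-j}y_{h,j}}{4\lceil\sqrt r\rceil}.
\]
Choose the entries in order, with $x_j\in N\cup\{\bot\}$ minimizing
$\Phi_j=\sum_h\prod_{i\le j}(1+z_{h,i})$.

Suppose that $W\le W^*$. Let $O$ attain $W^*$, and pad it with blanks to
$\kappa$ entries. For every $h$ and $S$,
\[
(W-h(S))^+\le\sum_{x\in O}h(x\mid S)\le\kappa\tau .
\]
Thus $|y_{h,j}|\le1$ for every choice of $x_j$, and $y_{h,j}$ has nonpositive
mean when $x_j$ is a uniformly random entry of $O$. Since
$\gamma^r\ge1-r/\kappa\ge1/2$, we have $|z_{h,j}|\le1/(2\sqrt r)\le1/2$. All
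products in $\Phi$ are therefore positive, and the minimizing choice gives
$\Phi_j\le\Phi_{j-1}\le k^2$.

The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ now yields
$\sum_{i\le j}z_{h,i}\le2\ln k+1/4$. By \eqref{eq:params},
\[
\sum_{i\le j}\gamma^{-i}y_{h,i}\le\lceil\sqrt r\rceil(8\ln k+1)\le u-1 .
\]
The definition of $y_{h,j}$ gives
$W-h(B[j])\le\gamma\,(W-h(B[j-1]))+\tau y_{h,j}$. Unrolling this recurrence
shows that
\begin{equation}
\label{eq:check}
h(B[j])\ge\gamma^jh(\varnothing)+(1-\gamma^j)W-(u-1)\tau
\qquad\text{for all }h,j .
\end{equation}

Run the procedure for each $W\in\{w,w+\tau,\dots,w+\kappa\tau\}$, and test
\eqref{eq:check} directly. Return the sequence of the largest guess that
passes. All guesses up to $W^*$ pass, so this guess is at least $W^*-\tau$.
\end{proof}

\subsection{Connecting Two Anchors}

\begin{proof}[Proof of Lemma~\ref{lem:connect}]
Let $A_1,\dots,A_q$ be the $0$-anchor and $A'_1,\dots,A'_q$ the $1$-anchor. An
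\emph{$\ell$-state} is a tuple $(\lambda;B_1,\dots,B_\ell)$. A \emph{move}
replaces one entry of one rung, or changes $\lambda$ by $1/\kappa$. We
construct, by induction on $\ell$, a path $\Pi_\ell$ of $\ell$-states from
$(0;A_1,\dots,A_\ell)$ to $(1;A'_1,\dots,A'_\ell)$. In every state of
$\Pi_\ell$, each of the $\ell$ rungs will satisfy \eqref{eq:rung} with $j=r$ and
$\sigma=4u\tau$. The path $\Pi_0$ raises $\lambda$ from $0$ to $1$ in $\kappa$
moves.

\paragraph{The effect of a move.}
Say that a rung has \emph{slack} $\sigma$ at an $(\ell-1)$-state if, used as
$B_\ell$, it satisfies \eqref{eq:rung} for all $j$. Replacing one entry of an
earlier rung changes $h(S_{\ell-1}\cup T)$ by at most $\tau$, for every
$h\in\cH_\lambda$ and every $T$. By \eqref{eq:light},
$|\phi_1-\phi_0|\le b\tau\le\kappa\tau$ everywhere, so a move of $\lambda$
changes $\phi_\lambda$ by at most $\tau$. In both cases
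$W_\lambda(S_{\ell-1})$ changes by at most $\tau$. Each side of \eqref{eq:rung}
thus changes by at most $\tau$, and a move increases the slack by at most
$2\tau$.

\paragraph{Following the previous path.}
Mark the first state of $\Pi_{\ell-1}$, every $u$-th state after it, and the
last state. To each marked state assign a rung of slack $u\tau$. Use $A_\ell$
for the first and $A'_\ell$ for the last. For the others, apply
Lemma~\ref{lem:rung} to the functions $T\mapsto h(S_{\ell-1}\cup T)$ with
$h\in\cH_\lambda$. There $W^*=W_\lambda(S_{\ell-1})$, because
$h\ge\phi_\lambda$.

From a marked state, follow $\Pi_{\ell-1}$ while keeping its rung $B$ in
position $\ell$. Up to and including the next marked state, $B$ has slack
$3u\tau$. At that state, pause $\Pi_{\ell-1}$ and exchange $B$ for the assigned
rung $B'$ as follows.

\paragraph{Exchanging a rung.}
Write $S=S_{\ell-1}$ and $W=W_\lambda(S)$ for the paused state. Apply
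Lemma~\ref{lem:rung} to the functions
\[
T\mapsto h(S\cup B[j]\cup T),\qquad T\mapsto h(S\cup B'[j]\cup T)
\qquad(h\in\cH_\lambda,\ 0\le j\le r).
\]
There are at most $2(b+1)(r+1)\le k^2$ of them. Each is at least
$\phi_\lambda(S\cup T)$, so $W^*\ge W$. The resulting sequence $E$ satisfies,
for all $h$ and $j$,
\begin{align*}
h(S\cup B[j]\cup E[r-j])
&\ge\gamma^{r-j}h(S\cup B[j])+(1-\gamma^{r-j})W-u\tau\\
&\ge\gamma^rh(S)+(1-\gamma^r)W-4u\tau ,
\end{align*}
and the same holds with $B'$ in place of $B$. Overwrite the positions of $B$,
from last to first, with the entries of $E$ in their order. Then overwrite the
positions, from first to last, with the entries of $B'$. This takes $2r$ moves.
Each intermediate rung has element set $B[j]\cup E[r-j]$ or
$B'[j]\cup E[r-j]$, so it satisfies the required inequality.

This defines $\Pi_\ell$. Deleting the last rung from any of its states gives a
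state of $\Pi_{\ell-1}$, so the inequalities for the earlier rungs continue to
hold.

\paragraph{Length.}
Let $T_\ell\ge\kappa\ge u$ be the number of moves in $\Pi_\ell$. By
\eqref{eq:params},
\[
T_\ell\le T_{\ell-1}+2r\lceil T_{\ell-1}/u\rceil
\le(1+4r/u)T_{\ell-1}\le(10q)^2T_{\ell-1}.
\]
Hence $T_q\le\kappa(10q)^{2q}\le k^2$, and the construction takes polynomial
time.
\end{proof}

\subsection{The Schedule and the Recourse Calculation}
\label{app:detschedule}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Block $i$ consists of the times $(i-1)b+1,\dots,ib$. Put $X_t=\varnothing$ for
$t\le0$, and keep $X_t$ constant after the last update.

\paragraph{Stable and heavy elements.}
Let $U_i$ be the set of elements available at all times of blocks $i-1$ and
$i$, and let $N_i=U_{i-1}\cap U_i\cap U_{i+1}$. Let $D_i$ be the result of $b$
greedy steps on $U_i$, or all of $U_i$ if $|U_i|\le b$. Greedy gains are
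nonincreasing, so
\[
f(x\mid D_i)\le\tau_i:=f(D_i)/b\qquad(x\in U_i).
\]
Let $Y_i$ consist of $D_i\cup D_{i+1}$ and the elements updated in blocks
$i-2,\dots,i+2$. Then $|Y_i|\le7b$. For $t$ in block $i$, put
$R_t=Y_i\cap X_t$. This set contains $D_i\cup D_{i+1}$. Moreover,
\begin{equation}
\label{eq:cover}
X_t\subseteq(N_i\cap N_{i+1})\cup R_t ,
\end{equation}
because an available element that is not updated in those five blocks is
available throughout them.

The transition instance of block $i$ has
\[
D=D_i,\quad D'=D_{i+1},\quad U=U_i\cap U_{i+1},\quad N=N_i\cap N_{i+1},\quad
\tau=\max\{\tau_i,\tau_{i+1}\},
\]
and the contexts $R_t$ of that block. It satisfies \eqref{eq:light}, and
$N_i\cup N_{i+1}\subseteq U$.

\paragraph{Anchors.}
Build ladder $i$ one rung at a time. For rung $\ell$, apply
Lemma~\ref{lem:rung} to $N_i$, $\tau_i$, and the functions
$T\mapsto f(S_{\ell-1}\cup T\cup Q)$. Here $Q$ ranges over $D_i$ and the
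contexts of blocks $i-1$ and $i$. Every such $Q$ contains $D_i$, so the
marginals are at most $\tau_i$ and
\[
W^*=\max_{O\subseteq N_i,\ |O|\le\kappa}f(S_{\ell-1}\cup O\cup D_i).
\]
In the instances of blocks $i-1$ and $i$ we have $N\subseteq N_i$ and
$\tau\ge\tau_i$. Ladder $i$ is therefore a $1$-anchor for block $i-1$ and a
$0$-anchor for block $i$.

\paragraph{Feasibility and recourse.}
During block $i$, follow the path of Lemma~\ref{lem:connect} from ladder $i$ to
ladder $i+1$, making at most $\lceil\kappa(10q)^{2q}/b\rceil$ replacements per
update. In addition, keep a buffer. Fix an order on each $Y_i$. At the $j$-th
step of block $i$, the buffer is the union of $Y_i$, the first $7j$ elements of
$Y_{i+1}$, and all but the first $7j$ elements of $Y_{i-1}$. It has at most
$21b$ elements and changes by at most $14$ per update, also across block
boundaries.

Output the available elements of the core and the buffer. The output has at
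most $\kappa+21b\le k$ elements, and the recourse is at most
\[
2\lceil\kappa(10q)^{2q}/b\rceil+15=(2/\eps)^{O(1/\eps)}.
\]
This includes the first update, since $|X_1|\le1$. Everything used in block $i$
is determined by the updates up to block $i+3$ and is computed in polynomial
time. So lookahead $4b\le\eps k$ suffices.

\paragraph{Value.}
At time $t$ in block $i$, the output contains $R_t$ and the core of a safe
ladder. By submodularity, $\OPT_t$ has a subset of at most $\kappa$ elements
worth at least $(\kappa/k)f(\OPT_t)$. By \eqref{eq:cover} and
\eqref{eq:params}, the maximum in Lemma~\ref{lem:safe} is therefore at least
$(1-2/q)f(\OPT_t)$. The sets $D_i$ and $D_{i+1}$ are feasible at time $t$, so
$b\tau\le f(\OPT_t)$. Lemma~\ref{lem:safe} gives
\[
f(\ALG_t)\ge\Big(1-\frac1e-\frac8q\Big)f(\OPT_t)
\ge\Big(1-\frac1e-\eps\Big)f(\OPT_t).\qedhere
\]
\end{proof}

\end{document}
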